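# Recovering Gradients from Scaling Coefficients in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantizers for federated learning (FL) often normalize each model update and send its norm to the server. The joint privacy enhancement and quantization (JoPEQ) scheme of Lang, Sofer, Shaked and Shlezinger does so while perturbing only the normalized update. We ask how many rounds a server needs to recover a user's gradient from these norms alone. Gradient norms are known to determine a strongly convex loss up to a constant, but the known results use the norm at every point. We show that, for smooth and strongly convex losses in dimension $d\ge2$ with any fixed condition number above one, recovery to relative error $\delta$ takes

$$\min\{d/\delta^2,\ (d/\delta)^{4/3}\}$$

rounds, up to powers of $\log(1/\delta)$. The upper bound is attained by a local search over paths, and is polynomial in the condition number. The lower bound holds for adaptive randomized servers that observe exact norms. Without strong convexity, exponentially many rounds are necessary. The attack ignores the quantized message, so its cost does not depend on the privacy budget.

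## I. Introduction

In FL, users train a shared model by sending updates to a server [1]. These updates are expensive to transmit, and gradient inversion can turn them back into training samples [2]. They are therefore commonly quantized, and perturbed to provide local differential privacy (LDP).

Since the size of an update is not known in advance, many quantizers divide it by its norm and send the norm separately [3], [4]. JoPEQ [5] keeps this step and adds privacy noise to the normalized update. Its authors point out that the norm remains visible, and leave the matter for later study. Subsequent work on private compression addresses leakage through shared randomness [6], [7]. Attacks in which the server chooses the broadcast model [8] rely on the update vector itself. An exact norm is clearly not differentially private. It is less clear whether norms expose the *direction* of the update, which is what the noise is meant to hide.

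The closest results come from convex analysis. Boulmezaoud, Cieutat and Daniilidis [9] proved that two $C^2$ convex functions that are bounded below and have equal gradient norms differ by a constant. Pérez-Aros, Salas and Vilches [10] removed the smoothness assumption. Daniilidis and Drusvyatskiy [11] proved that the determination is stable under uniform perturbations of the norm. These theorems use the norm on the whole space or on a full-dimensional region, and a grid on such a region has exponentially many points. To our knowledge, no reconstruction from polynomially many norms was known.

We give such a reconstruction, called *gradient recovery from norms* (GRaN), under the smoothness and strong convexity assumptions used to analyze JoPEQ. We also prove that its dependence on dimension and accuracy is optimal, up to logarithms of the accuracy. The optimal rate changes form at $\delta=d^{-1/2}$.

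GRaN finds the gradient flow leaving the target point by minimizing an action that can be evaluated from norms. This action is De Giorgi's energy-dissipation functional [12]. A variational principle of this kind appears in [9] for convex squared gradient norms. Our action need not be convex, but it is the squared residual of a contraction, which suffices for local search. The search adapts the online-to-nonconvex conversion of [13], [14]. As in [15], we combine it with symmetric two-point estimates [16]. The lower bound hides random vectors in thin spherical shells and solves the resulting eikonal equation exactly.

Section II sets up the problem. Section III presents GRaN and the bounds, and Section IV concludes. The main proofs are in the Appendix.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for operator and $L^2$ norms. The letters $C,c$ denote positive absolute constants that may change between occurrences, and $c_\kappa>0$ depends only on $\kappa$.

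## II. System Model and Preliminaries

### A. Federated Learning with Scaled Updates

Consider one user with loss $F:\mathbb R^d\to\mathbb R$, where $d\ge2$. We assume:

- *AS1:* $\nabla F$ is $\rho_s$-Lipschitz.
- *AS2:* $F$ is $\rho_c$-strongly convex.

The server knows $\rho_s$ and $\rho_c$. Put $\kappa=\rho_s/\rho_c$ and $\mu=1/\kappa$.

In each round the server sends a model $w$. The user takes one full gradient step with a known step size $\eta_t$, giving the update $\boldsymbol h=-\eta_t\nabla F(w)$. JoPEQ splits $\boldsymbol h$ into $M$ blocks and transmits

$$\zeta=\sqrt M/(3|\boldsymbol h|),$$

together with a perturbed and quantized version of $\zeta\boldsymbol h$. Each round thus reveals

$$V(w)=\tfrac12|\nabla F(w)|^2 .$$

### B. Gaussian Probes

For a radius $s>0$, let $\sigma=s/\sqrt d$ and $z\sim\mathcal N(0,I_d)$. Two rounds give the *probe*

$$\psi(x,z)=\frac{V(x+\sigma z)-V(x-\sigma z)}{2\sigma}.\tag{1}$$

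It is odd in $z$, and $\nabla_z\psi=\frac12\sum_\pm\nabla V(x\pm\sigma z)$, where $\nabla V=\nabla^2F\,\nabla F$. We control probes with a standard estimate.

**Lemma 1.** *Let $a:\mathbb R^d\to\mathbb R$ be smooth and odd, with a gradient of polynomial growth. Then*

$$\mathbb E[z\,a(z)]=\mathbb E\nabla a(z),\qquad \mathbb E[|z|^2a(z)^2]\le4d\,\mathbb E|\nabla a(z)|^2 .$$

*Proof.* Gaussian integration by parts gives the identity. It also gives

$$\mathbb E|z|^2a^2=d\,\mathbb Ea^2+2\,\mathbb E\,a\langle z,\nabla a\rangle\le d\,\mathbb Ea^2+\tfrac12\mathbb E|z|^2a^2+2\,\mathbb E|\nabla a|^2 .$$

Since $\mathbb Ea=0$, the Gaussian Poincaré inequality gives $\mathbb Ea^2\le\mathbb E|\nabla a|^2$. Finally, $2d+4\le4d$. ∎

### C. Problem Formulation

Fix a target model $w_0$ and $\delta\in(0,1/2]$. A recovery procedure must meet three requirements:

- *R1 (Norms only):* it chooses the models adaptively, possibly at random, and observes only $|\nabla F(w)|$.
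- *R2 (Accuracy):* with probability at least $2/3$, its output satisfies $|\hat p-\nabla F(w_0)|\le\delta|\nabla F(w_0)|$.
- *R3 (Universality):* R2 holds for every $F$ satisfying AS1–AS2.

Let $N^*(d,\delta,\kappa)$ be the least number of rounds that such a procedure needs, and define

$$B(d,\delta)=\min\{d/\delta^2,\ (d/\delta)^{4/3}\}.$$

## III. Gradient Recovery from Norms

### A. GRaN

GRaN locates the user's minimizer, searches for the gradient flow from $w_0$ towards it, and reads the gradient off that path. Its parameters are

$$\ell=\ln\frac{2\kappa}{\delta},\qquad s=\frac{c\,\delta}{\sqrt{\kappa^7\ell}},\qquad T=2\kappa\ln\frac1{2s},$$

$$n=\big\lceil T\min\{s^{-2},d^{1/3}s^{-4/3}\}\big\rceil,\qquad K=\lceil Cd\kappa^2\rceil .$$

*1) Initialization.* The server observes $|\nabla F(w_0)|$, and outputs zero if it vanishes. Otherwise it rescales $F$ and its argument so that $\rho_s=1$ and $|\nabla F(w_0)|=1$.

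To reach gradient norm $\delta_0$, it starts from $x=w_0$ and repeats

$$x\leftarrow x-\frac{z\,\psi(x,z)}{48d}\tag{2}$$

until it observes $|\nabla F(x)|\le\delta_0$. Each step uses a fresh probe of radius $\mu\delta_0/8$. GRaN takes $\delta_0=s/2$ and moves the origin to the resulting point. All later probes have radius $s$.

*2) Path search.* For $u\in L^2([0,T];\mathbb R^d)$, let $\gamma=\gamma_u$ solve $\dot\gamma+\gamma=u$ with $\gamma(0)=w_0$. Writing $k_t(t')=e^{t'-t}\mathbf 1\{t'\le t\}$, we have

$$\gamma(t)=e^{-t}w_0+(Au)(t),\qquad (Au)(t)=\int_0^Tk_t(t')u(t')\,dt' .$$

The adjoint is $A^*y=\int_0^Tk_t\,y(t)\,dt$. The search is confined to

$$\mathcal U=\{u:|u(t)|\le r(t)\text{ a.e.}\},\qquad r(t)=2\kappa e^{-t/(2\kappa)} .$$

The projection $\Pi_{\mathcal U}$ onto this set is pointwise clipping.

Let $f(x)=\mathbb EF(x+\sigma z)$. The residual and the objective are

$$R(u)=\dot\gamma+\nabla f(\gamma),\qquad \Phi(u)=\tfrac12\|R(u)\|^2 .$$

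The server cannot observe $R$. However,

$$\Phi(u)=\tfrac12\int_0^T\big(|\dot\gamma|^2+|\nabla f(\gamma)|^2\big)dt+f(\gamma(T))-f(w_0).$$

Here $f$ is close to $F$, and $\gamma(T)$ is close to the minimizer. Changes in $\Phi$ can therefore be estimated from norms.

To do this, split $[0,T]$ into $n$ intervals of length $h=T/n$. Draw an independent uniform time $t_i$ in each, and a single $z$ for the whole path. This is stratified sampling [17]. In $2n$ rounds the server obtains the scalar function

$$\hat b_z=h\sum_{i=1}^nk_{t_i}\,\psi(\gamma(t_i),z)-A^*\langle z,\dot\gamma\rangle .\tag{3}$$

Its estimate of $\nabla\Phi(u)$ is

$$G=z\,\big(\langle z,\dot\gamma\rangle+\hat b_z\big).\tag{4}$$

*3) Readout.* When $\Phi(u)$ is small, $\hat b_z(0)$ is close to $\langle z,\nabla F(w_0)\rangle$. The gradient is then found by linear regression. Algorithm 1 collects the steps.

**Algorithm 1: GRaN**

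1. Run the initialization and set $u=0$.
2. Repeat the following epoch $\lceil C\kappa^2\ell\rceil$ times.
   - Set $u_1=u$ and $v_1=0$.
   - For $j=1,\dots,K$, draw $y_j$ uniformly from the segment $[u_j,u_j+v_j/K]$, compute a fresh estimate $G_j$ at $y_j$ by (4), and set
   $$u_{j+1}=u_j+v_j/K,\qquad v_{j+1}=\Pi_{\mathcal U}\big(u+v_j-(G_j+v_j)/K\big)-u .$$
   - Replace $u$ by $u_{K+1}$.
3. Set $\hat p=0$. Repeat $\lceil C\ell\rceil$ times: add to $\hat p$ the mean of $K$ fresh copies of $z(\hat b_z(0)-\langle z,\hat p\rangle)$, computed at $u$.
4. Output $\hat p$.

### B. Analysis

*1) Recovery.* The initialization already exposes the user's locally optimal model.

**Theorem 1.** *Under AS1–AS2, for $\delta_0\le1/2$, iteration (2) finds $x$ with $|\nabla F(x)|\le\delta_0|\nabla F(w_0)|$ within $Cd\kappa^2\ln(\kappa/\delta_0)$ rounds, with probability at least $0.9$.*

*Proof.* See Appendix A. ∎

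GRaN aborts if the initialization exceeds this budget. The complete procedure recovers the gradient.

**Theorem 2.** *GRaN meets R1–R3 using at most*

$$C\kappa^{12}\ln^3(2\kappa/\delta)\,B(d,\delta)$$

*rounds. This remains true if each observed norm has an arbitrary relative error of at most $(\delta/(\kappa d))^{C}$.*

*Proof.* See Appendix B. ∎

**Corollary 1.** *In the setting of Section II-A, a server recovers a JoPEQ user's gradient at any chosen model within the number of rounds in Theorem 2. This holds for every privacy budget, noise distribution, lattice and bit rate.*

For comparison, suppose the whole message in each round were $\epsilon$-LDP, with $\epsilon\le1$. A round would then carry at most $\epsilon(e^\epsilon-1)\le2\epsilon^2$ nats. Apply Fano's inequality to the losses $\frac12|w-a|^2$, with $a$ in a packing of the unit sphere and $w_0=0$. It shows that $\delta=1/10$ would require $\Omega(d/\epsilon^2)$ rounds. With the coefficient exposed, $O(d)$ rounds suffice at fixed $\kappa$, however small $\epsilon$ is.

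*2) Optimality.* Both branches of $B$ are necessary, even for Hessians arbitrarily close to the identity.

**Theorem 3.** *For every $\kappa>1$, $d\ge2$ and $\delta\le c_\kappa$,*

$$N^*(d,\delta,\kappa)\ge\frac{c_\kappa\,B(d,\delta)}{\ln^C(1/\delta)} .$$

*If also $\delta\ge d^{-1/2}$, then $N^*(d,\delta,\kappa)\ge c_\kappa\,d/\delta^2$.*

*Proof.* See Appendix C. ∎

*3) The role of strong convexity.* The determination theorems [9]–[11] do not need AS2. Efficient recovery fails without it.

**Proposition 1.** *Replace AS2 by convexity and the existence of a minimizer at distance one from $w_0$. Then recovery with $\delta=1/2$ requires at least $2^d/3-1$ rounds.*

*Proof.* See Appendix D. ∎

### C. Discussion

Norms behave differently from function values. From $d+1$ exact values of $F$, finite differences give the gradient to any accuracy. From norms, the minimizer has a cost logarithmic in the accuracy, while a single gradient has a polynomial cost. The reason is that the gradient depends on the norms along the whole flow line to the minimizer. Theorems 2 and 3 also give the randomized query complexity of computing, at one point, the gradient of a smooth strongly convex solution of the eikonal equation.

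The attack needs a server that chooses the models and a user that computes full gradients. It does not cover passive servers or random minibatches. Several local steps with total step size $\bar\eta\le1/\rho_s$ reveal the gradient norm with relative error at most $\rho_s\bar\eta$, so Theorem 2 covers them when $\bar\eta$ is small enough.

Theorem 3 is a worst-case bound and gives no privacy guarantee for a particular dataset. Replacing the scaling by a fixed truncation, as suggested in [5], removes the channel that GRaN uses. We have not optimized the power of $\kappa$ or evaluated the procedure numerically.

## IV. Conclusions

For smooth and strongly convex losses, the scaling coefficients of a quantized FL scheme allow an active server to recover the gradients themselves. At a fixed condition number above one, this takes $\min\{d/\delta^2,(d/\delta)^{4/3}\}$ rounds, up to logarithms of the accuracy. A privacy mechanism must therefore protect the norm of an update even when only its direction is considered sensitive.

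## Appendix

In Appendices A and B we use the normalization of Section III-A. When bounding moments of probes we may take $F$ smooth. Indeed, mollification preserves AS1–AS2, and these bounds pass to the limit under uniform convergence of $\nabla F$.

### A. Proof of Theorem 1

Let $s_0=\mu\delta_0/8$ be the probe radius, and suppose $p=\nabla F(x)$ satisfies $|p|>\delta_0$. Put

$$H=\nabla^2F(x+\sigma z),\qquad Q=p^{\mathsf T}(\mathbb EH)p\ge\mu|p|^2 .$$

We have $|\nabla V(x+\sigma z)-Hp|\le\sigma|z|$ and $H^2\preceq H$. For $g=z\psi(x,z)$, Lemma 1 gives

$$\langle p,\mathbb Eg\rangle\ge Q-s_0|p|\ge\tfrac34Q,\qquad \mathbb E|g|^2\le8d(Q+s_0^2)\le24dQ .\tag{5}$$

By smoothness, step (2) decreases $F$ in expectation by at least $Q/(96d)$. Strong convexity gives $Q\ge2\mu^2(F(x)-\min F)$. The expected gap therefore contracts by the factor $1-\mu^2/(48d)$.

The initial gap is at most $\kappa/2$. While the iteration runs, the gap exceeds $\delta_0^2/2$. Hence the probability that it still runs after $j$ steps is at most $\kappa\delta_0^{-2}(1-\mu^2/(48d))^j$. Each step takes three rounds. ∎

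### B. Proof of Theorem 2

Condition on a successful initialization. Then $|\nabla F(0)|\le s$ and $|w_0|\le2\kappa$. The function $f$ is smooth, with $\mu I\preceq\nabla^2f\preceq I$ and $|\nabla f-\nabla F|\le s$. We also use

$$\|A\|\le1,\qquad\|k_t\|\le1,\qquad\|k_t-k_{t'}\|^2\le2|t-t'| .$$

*1) A contraction.* Write $R(u)=u-\mathcal G(u)$, where $\mathcal G(u)=\gamma_u-\nabla f(\gamma_u)$. The map $u\mapsto\gamma_u$ is continuous and affine into the space of continuous paths. Hence $\mathcal G$ is $C^1$, and

$$D\mathcal G=(I-\nabla^2f(\gamma))A,\qquad\|D\mathcal G\|\le1-\mu,\qquad\nabla\Phi=R+A^*\big((\nabla^2f(\gamma)-I)R\big).\tag{6}$$

For $u\in\mathcal U$, direct integration gives $|\gamma(t)|\le r(t)/(1-\mu/2)$. Since $r(t)\ge r(T)=4\kappa s$,

$$|\mathcal G(u)(t)|\le(1-\mu)|\gamma(t)|+2s\le(1-\mu/2)r(t)+2s\le r(t).$$

Thus $\mathcal G(\mathcal U)\subseteq\mathcal U$. For $u\in\mathcal U$ we also have

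$$|\dot\gamma|\le6\kappa,\qquad|\nabla F(\gamma)|\le5\kappa,\qquad|\nabla F(\gamma(T))|\le9\kappa s .\tag{7}$$

*2) The estimators.* Put $p_0=\nabla F(w_0)$ and $\Delta=C\kappa^2\sqrt T\,s$, with $C$ sufficiently large.

**Lemma 2.** *There is $D$ with $1\le D\le Cd$ such that, for every $u\in\mathcal U$,*

$$\|\mathbb EG-\nabla\Phi(u)\|\le\Delta,\qquad\mathbb E\|G\|^2\le D(\|R\|^2+\Delta^2).$$

*For every fixed $\hat p$, the vector $Y=z(\hat b_z(0)-\langle z,\hat p\rangle)$ satisfies*

$$|\mathbb EY-(p_0-\hat p)|\le\|R\|+\Delta,\qquad\mathbb E|Y|^2\le D(|p_0-\hat p|^2+\|R\|^2+\Delta^2).$$

*Proof.* First replace $\hat b_z$ by its mean over the sampling times,

$$b_z=A^*\big(\psi(\gamma,z)-\langle z,\dot\gamma\rangle\big).$$

Let $P^\pm$ and $H^\pm$ be the gradient and Hessian of $F$ along $\gamma\pm\sigma z$, and let $R^\pm=\dot\gamma+P^\pm$. Since $\dot P^\pm=H^\pm\dot\gamma$,

$$e^{-t}(H^\pm P^\pm-\dot\gamma)=e^{-t}(H^\pm-I)R^\pm-\frac d{dt}(e^{-t}P^\pm).$$

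Integrating up to time $T$ gives, pointwise on $[0,T]$,

$$\nabla_zb_z=\frac12\sum_\pm\Big[P^\pm+A^*\big((H^\pm-I)R^\pm\big)-k_TP^\pm(T)\Big].\tag{8}$$

Now $|R^\pm-R|\le s+\sigma|z|$ and $|P^\pm(T)|\le9\kappa s+\sigma|z|$. Therefore $\nabla_z(\langle z,\dot\gamma\rangle+b_z)$ differs from

$$\frac12\sum_\pm\big[R+A^*((H^\pm-I)R)\big]$$

by at most $\Delta$ in root mean square $L^2$ norm. The last expression has norm at most $2\|R\|$. Its mean is $\nabla\Phi(u)$, by (6) and $\mathbb EH^\pm=\nabla^2f(\gamma)$.

Evaluating (8) at time zero shows that $\nabla_zb_z(0)$ differs from $p_0$ by at most $\|R\|+\Delta$ in root mean square. Lemma 1, applied at each time, now gives all four bounds with $b_z$ in place of $\hat b_z$.

It remains to bound the sampling error, which has mean zero given $z$. By (7) and Lemma 1,

$$\mathbb E|z|^2\psi(\gamma(t),z)^2\le Cd\kappa^2 .$$

Also, $t\mapsto\psi(\gamma(t),z)$ has Lipschitz constant at most $C\kappa(\kappa+\sigma|z|)/\sigma$.

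Given $z$, the $T/h$ terms in (3) are independent. The variance of each is at most its second moment. It is also at most its mean squared distance from its value at the left endpoint of its interval. These two bounds give

$$\mathbb E\big[|z|^2\|\hat b_z-b_z\|^2\big]\le CdT\kappa^4\min\{h,\ h^2+h^3d/s^2\}.$$

By the choice of $n$, either $h\le s^2$ or $h\le(s^4/d)^{1/3}$. In both cases the minimum is at most $2s^2$. The same calculation, with $k_t(0)=e^{-t}$ in place of $k_t$, bounds the error at time zero. ∎

*3) One epoch.*

**Lemma 3.** *If $K\ge D(56\kappa)^2$, an epoch started at $u\in\mathcal U$ ends at $u'\in\mathcal U$ with*

$$\mathbb E\Phi(u')\le(1-\mu^2/56)\Phi(u)+2\Delta^2 .$$

*Proof.* Every $u_j$ and $y_j$ is a convex combination of $u$ and the points $u+v_i\in\mathcal U$, so it lies in $\mathcal U$. Put

$$\varrho=\|R(u)\|,\qquad\alpha=\mu/56,\qquad v^*=-\alpha R(u),\qquad Q=\frac1K\sum_{j=1}^K\mathbb E\|v_j\|^2 .$$

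Then $\mathbb E\|y_j-u\|^2\le Q$. Moreover, $u+v^*=(1-\alpha)u+\alpha\mathcal G(u)\in\mathcal U$.

Projection onto $\mathcal U$ does not increase the distance to $u+v^*$. Expanding $\|v_{j+1}-v^*\|^2$ and summing therefore gives

$$\frac1K\sum_j\langle G_j+v_j,v_j-v^*\rangle\le\frac{\alpha^2\varrho^2}2+\frac1{K^2}\sum_j\big(\|G_j\|^2+\|v_j\|^2\big).\tag{9}$$

We bound the expectation of each part. Since $y_j$ is uniform on $[u_j,u_{j+1}]$,

$$\frac1K\sum_j\mathbb E\langle G_j,v_j\rangle\ge\mathbb E\Phi(u')-\Phi(u)-\Delta\sqrt Q .$$

By (6), $R$ is 2-Lipschitz, and for every $y$,

$$\langle\nabla\Phi(y),R(u)\rangle=\langle R(y),(I-D\mathcal G(y))R(u)\rangle\ge\mu\varrho^2-4\varrho\|y-u\| .$$

Consequently,

$$-\mathbb E\langle G_j,v^*\rangle\ge\alpha\big(\mu\varrho^2-4\varrho\sqrt Q-\Delta\varrho\big).$$

Finally,

$$\frac1K\sum_j\mathbb E\langle v_j,v_j-v^*\rangle\ge Q-\alpha\varrho\sqrt Q,\qquad\mathbb E\|G_j\|^2\le D(2\varrho^2+8Q+\Delta^2).$$

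Substituting into (9) and using $D/K\le\alpha^2$ yields

$$\begin{aligned}\mathbb E\Phi(u')-\Phi(u)\le{}&-\alpha\mu\varrho^2-Q+(5\alpha\varrho+\Delta)\sqrt Q+\alpha\Delta\varrho\\&+\tfrac12\alpha^2\varrho^2+\alpha^2(2\varrho^2+9Q+\Delta^2).\end{aligned}$$

Now use $(5\alpha\varrho+\Delta)\sqrt Q\le Q/2+25\alpha^2\varrho^2+\Delta^2$ and $2\alpha\Delta\varrho\le\alpha^2\varrho^2+\Delta^2$. The right side is at most

$$(-\alpha\mu+28\alpha^2)\varrho^2+2\Delta^2=-\frac{\mu^2}{56}\Phi(u)+2\Delta^2 .\qquad∎$$

*4) Accuracy and number of rounds.* Initially $\Phi(0)\le\frac12\|r\|^2\le2\kappa^3$. By Lemma 3, the path search ends with $\mathbb E\|R\|^2\le C\kappa^2\Delta^2$.

Since $K\ge2D$, Lemma 2 shows that one readout step satisfies

$$\mathbb E|\hat p_{\rm new}-p_0|^2\le\tfrac12|\hat p-p_0|^2+C(\|R\|^2+\Delta^2).$$

The final mean squared error is therefore at most

$$C\kappa^2\Delta^2\le C\kappa^7s^2\ln(1/s)\le\delta^2/10,$$

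when the constant in $s$ is small enough. Markov's inequality and Theorem 1 give R2. The path search dominates the cost, with

$$C\kappa^2\ell\,Kn\le C\kappa^{12}\ell^3B(d,\delta)$$

rounds.

*5) Inexact norms.* Let the relative errors be at most $\nu$. At a point with $|\nabla F|\le20\kappa$, they change a probe by at most $C\nu(\kappa+\sigma|z|)^2/\sigma$. Each of $g$, $G$ and $Y$ thus changes in root mean square by at most $C\nu T\kappa^2d/s_0$, where $s_0=\mu s/16$ is the smaller probe radius.

For $\nu\le(\delta/(\kappa d))^C$, this is below $s_0/10$. Lemma 2 then holds with larger constants. The outer inequalities in (5) also hold, by their slack, as long as $|\nabla F(x)|\le20\kappa$. Until this bound fails, $F(x)-\min F$ is a nonnegative supermartingale starting below $\kappa$. By the maximal inequality, the bound fails with probability less than $0.01$.

The normalization and the stopping test are affected only by factors $1+O(\nu)$. The total failure probability remains below $1/3$. ∎

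### C. Proof of Theorem 3

The notation in this appendix is independent of the parameters of GRaN. We prescribe $V$ and then construct $F$ by the method of characteristics. Set

$$\eta=\min\{1/30,\ (\kappa-1)/(\kappa+1)\}.$$

Up to scaling, it suffices to use losses with $\|\nabla^2F-I\|\le\eta$.

*1) Solving for the loss.* Let $V$ be smooth and equal to $|x|^2/2$ outside the annulus $1\le|x|\le e$. A *ray* is a solution of

$$\dot x=p,\qquad\dot p=\nabla V(x)$$

with $x=p=e^ty$ for $t$ near $-\infty$, where $y\in\mathbb R^d$. Along a ray, let $S$ be the symmetric solution of

$$\dot S=\nabla^2V(x)-S^2,\qquad S=I\text{ near }-\infty .$$

Wherever $S$ exists, $Sp=\nabla V(x)$. Indeed, their difference $\chi$ starts at zero and solves $\dot\chi=-S\chi$.

**Lemma 4.** *Suppose that along every ray, $S$ exists for all time and $\|S-I\|\le\eta$. Then there is a smooth $F$ with $\frac12|\nabla F|^2=V$ and $\|\nabla^2F-I\|\le\eta$. Every point lies on a ray, and $p=\nabla F(x)$ along rays.*

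*Proof.* Let $X=\partial x/\partial y$. Uniqueness for the linearized system gives $\dot X=SX$ and $\partial p/\partial y=SX$. Thus $X$ is invertible, and $y\mapsto x(0)$ is a local diffeomorphism.

Since $\dot p=Sp$, we have $|p(0)|\ge|y|^{1-\eta}$ for $|y|\ge1$. Conservation of energy gives $|p|^2=2V(x)$, so the map is proper. By Hadamard's theorem, a proper local diffeomorphism of $\mathbb R^d$ is a global one.

Hence $p$ is a function of $x$ with symmetric Jacobian $S$. It is therefore the gradient of the required $F$. ∎

*2) Hidden vectors.* Fix a unit vector $\theta_0$ and an integer $n\ge1$. Let $\xi_1,\dots,\xi_n$ be independent with law $\mathcal N(0,(I-\theta_0\theta_0^{\mathsf T})/d)$. Put

$$\omega=\sqrt{1+n/d},\qquad m=n/\sqrt\omega,\qquad a=m\,n^{-3/2}=(n\omega)^{-1/2}.$$

Note that $\sqrt n/2\le m\le n$.

If $n\le d$, let $\lambda=1$ and $\tau\equiv0$. Otherwise let $\lambda=4\ln(2n)$ and $\tau(t)=\min\{t^2,\lambda/d\}$. We write $X\lesssim Y$, or $X=\tilde O(Y)$, when $|X|\le C\lambda^CY$.

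For unit vectors $\theta$ and $v$, abbreviate

$$s_j=\sin(m\langle\xi_j,\theta\rangle),\qquad c_j=\cos(m\langle\xi_j,\theta\rangle),\qquad\tau_j=\tau(\langle\xi_j,v\rangle).$$

**Lemma 5.** *With probability at least $0.9$, for all unit $\theta,v$ and all $J\le n$,*

$$\Big|\sum_{j\le J}c_j\xi_j\Big|\lesssim\sqrt n,\qquad\Big|\sum_{j\le J}s_j\tau_j\Big|\lesssim\omega,\qquad\Big|\sum_{j\le J}c_j\tau_j\xi_j\Big|\lesssim\frac{\sqrt n}d,\tag{10}$$

$$\sum_{j\le n}\big(\langle\xi_j,v\rangle^2-\tau_j\big)\lesssim1 .\tag{11}$$

*Proof.* If $n\le d$, the matrix with columns $\xi_j$ has operator norm at most $C$ with probability at least $0.9$ [18]. This gives all the claims.

Let $n>d$. Fix $\theta,v,J$, and test the vector sums against a further unit vector. The summands in (10) are independent and odd in $\xi_j$, hence symmetric. They are subgaussian with parameters $d^{-1/2}$, $\lambda/d$ and $\lambda d^{-3/2}$, respectively. Each sum exceeds $C\sqrt{nd\lambda}$ times its parameter with probability at most $2e^{-C^2d\lambda/2}$.

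For a standard normal $g$,

$$\mathbb Ee^{(g^2-\lambda)_+/4}\le1+\sqrt2e^{-\lambda/4}\le1+1/n .$$

So the sum in (11) exceeds $C\lambda$ with probability at most $e^{1-Cd\lambda/4}$.

Take a union bound over $J$ and over $n^{-5}$-nets of the three spheres, each of size at most $e^{2d\lambda}$. With probability at least $0.95$ we also have $\max_j|\xi_j|^2\le C\lambda$. All the sums then have Lipschitz constant $\tilde O(n^2)$. Passing from the nets to the spheres costs $\tilde O(n^{-3})$, which is within each bound. ∎

Work on this event until Step 6. From (10) and (11),

$$|\xi_j|\lesssim1,\qquad\sum_j\langle\xi_j,v\rangle^2\lesssim\omega^2,\qquad\Big|\sum_{j\le J}s_j\langle\xi_j,v\rangle^2\Big|\lesssim\omega .\tag{12}$$

*3) The shells.* Fix a smooth nondecreasing $\beta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $\beta_j$ and $\beta_j'$ denote $\beta$ and $\beta'$ evaluated at $n\ln|x|-j+1$. From now on $\theta=x/|x|$. Define

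$$\phi=\frac\alpha{n^2}\sum_j\beta_js_j,\qquad W=\langle x,\nabla\phi\rangle=\frac\alpha n\sum_j\beta_j's_j,\qquad V=\frac{|x|^2}2+W .$$

The amplitude is $\alpha=\eta/(C_0\lambda^{C_0})$, where $C_0$ is a sufficiently large absolute constant. The implied constants below do not depend on $C_0$.

Shell $j$ is the set $(j-1)/n\le\ln|x|\le j/n$. In it, $V(x)$ depends on the hidden vectors only through $\langle\xi_j,x\rangle$.

At each point, a sum weighted by the $\beta_j$ is a convex combination of two partial sums. Also, at most one $\beta_j$ has nonzero derivatives. Differentiating and using (10) and (12) gives

$$|\nabla\phi|\lesssim\frac{\alpha(m\sqrt n+n)}{n^2}\lesssim\alpha a,\qquad\|\nabla^2\phi\|\lesssim\frac{\alpha(m^2\omega+m\sqrt n+nm+n^2)}{n^2}\lesssim\alpha .$$

Since $\nabla W=\nabla\phi+\nabla^2\phi\,x$ is supported in the annulus, $|\nabla W|\lesssim\alpha$.

*4) The rays.* Along a ray, $q=p-x-\nabla\phi(x)$ starts at zero and satisfies

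$$\dot q=-q-\nabla^2\phi\,(q+\nabla\phi).$$

Our choice of $\alpha$ makes $\|\nabla^2\phi\|\le1/2$. Hence, at all times,

$$|q|\lesssim\alpha^2a,\qquad|p-x|\lesssim\alpha a .\tag{13}$$

For $|x|\ge1$ it follows that $\frac d{dt}\ln|x|\ge1/2$ and $|\dot\theta|\lesssim\alpha a$. Every nonzero ray thus crosses each shell once, in time at most $2/n$.

*5) The Hessian bound.* The matrix $E=S-I$ satisfies

$$\dot E=-2E-E^2+\nabla^2W .$$

It vanishes until the ray enters the annulus, which we take to be time zero. Suppose $\|E\|$ first reaches $\eta$ at a time $t_1\le2$ in the annulus.

In the radial direction, $Sp=\nabla V$ gives $Ep=x-p+\nabla W$. By (13),

$$|E\theta|\lesssim\alpha .\tag{14}$$

For the other directions, fix a unit vector $v\perp\theta(t_1)$, and put $\tilde v(t)=v-\langle v,\theta(t)\rangle\theta(t)$. On $[0,t_1]$, both $|\dot{\tilde v}|$ and $|\tilde v-v|$ are $\tilde O(\alpha a)$. We have

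$$\frac d{dt}\big(|x|^2\tilde v^{\mathsf T}E\tilde v\big)=2\langle x,p-x\rangle\,\tilde v^{\mathsf T}E\tilde v+|x|^2\big(2\dot{\tilde v}^{\mathsf T}E\tilde v-|E\tilde v|^2+\tilde v^{\mathsf T}\nabla^2W\tilde v\big).$$

Because $\tilde v\perp x$, the first derivative of $\ln|x|$ in direction $\tilde v$ vanishes, and that of $\theta$ is $\tilde v/|x|$. Since $m^2/n=n/\omega$, in shell $j$ we get

$$|x|^2\,\tilde v^{\mathsf T}\nabla^2W\tilde v=-\frac{\alpha n}\omega\,\beta_j's_j\langle\xi_j,\tilde v\rangle^2+\tilde O(\alpha).$$

Integration yields

$$|v^{\mathsf T}E(t_1)v|\le2e^2\eta^2+\tilde O(\alpha)+\Big|\frac{\alpha n}\omega\int_0^{t_1}\sum_j\beta_j's_j\langle\xi_j,\tilde v\rangle^2dt\Big| .\tag{15}$$

Replace $\langle\xi_j,\tilde v\rangle^2$ in (15) by the constant $\tau_j=\tau(\langle\xi_j,v\rangle)$. Each shell is crossed in time at most $2/n$. By (11) and (12), the change is therefore

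$$\lesssim\frac\alpha\omega\sum_j\Big(a|\langle\xi_j,v\rangle|+a^2+\langle\xi_j,v\rangle^2-\tau_j\Big)\lesssim\frac\alpha\omega\big(a\sqrt n\,\omega+na^2+1\big)\lesssim\alpha .$$

After this replacement, the term inside the absolute value equals

$$\int_0^{t_1}\langle x,\nabla\Psi\rangle\,dt=\Psi(x(t_1))-\int_0^{t_1}\langle p-x,\nabla\Psi\rangle\,dt,\qquad\Psi=\frac\alpha\omega\sum_j\beta_js_j\tau_j .$$

By (10),

$$|\Psi|\lesssim\alpha,\qquad|\nabla\Psi|\lesssim\frac{\alpha(m\sqrt n+n)}{\omega d}.$$

Since $am\sqrt n=n/\omega$, (13) gives $|p-x|\,|\nabla\Psi|\lesssim\alpha^2n/(\omega^2d)\le\alpha^2$. The last term of (15) is thus $\tilde O(\alpha)$.

Combining this with (14),

$$\|E(t_1)\|\le2e^2\eta^2+\tilde O(\alpha)<\eta,$$

a contradiction. Beyond the annulus, $\dot E=-2E-E^2$, so $\|E\|$ does not increase. Lemma 4 therefore provides an admissible loss $F$.

*6) The information bound.* Take $w_0=3\theta_0$, so that $|\nabla F(w_0)|=3$. Since every $\xi_j$ is orthogonal to $\theta_0$,

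$$\nabla\phi(w_0)=\frac{\alpha a}3Y,\qquad Y=\frac1{\sqrt n}\sum_j\xi_j .$$

By (13) and the choice of $\alpha$,

$$|\nabla F(w_0)-w_0-\alpha aY/3|\le\alpha a/60 .$$

Suppose $\delta\le\alpha a/180$. A successful output $\hat p$ then gives an estimate $\hat Y=3(\hat p-w_0)/(\alpha a)$ with $|\hat Y-Y|\le1/10$.

The answers $\sqrt{2V}$ are defined for every realization of the $\xi_j$. We can therefore run the procedure under their unconditioned Gaussian law. By R2 and Lemma 5,

$$\Pr(|\hat Y-Y|\le1/10)\ge0.6 .\tag{16}$$

Assume that it uses at most $n(d-1)/2$ rounds, and fix its random seed. For each query $x$ in shell $j$, reveal $\langle\xi_j,x\rangle$, which determines the answer.

By induction on the queries, the $\xi_j$ remain conditionally independent and Gaussian. Their covariances are $\Pi_j/d$, where the $\Pi_j$ are orthogonal projections, and each query lowers one rank by at most one. The conditional covariance $\Sigma$ of $Y$ therefore satisfies

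$$\operatorname{tr}\Sigma\ge\frac{d-1}{2d}\ge\frac14 .$$

For $t=1/10$, conditionally on everything revealed,

$$\Pr(|Y-\hat Y|\le t)\le\sqrt e\;\mathbb Ee^{-|Y-\hat Y|^2/(2t^2)}\le\sqrt e\,\det(I+\Sigma/t^2)^{-1/2}\le2\sqrt e\,t<0.34 .$$

This contradicts (16). Hence $N^*>n(d-1)/2$ whenever $n\omega\lambda^{C}\le c_\kappa\delta^{-2}$.

The choice $n=\min\{d,\lfloor c_\kappa\delta^{-2}\rfloor\}$ has $\lambda=1$ and $\omega\le\sqrt2$, and proves the second claim. For the first, let

$$X=\frac{c_\kappa}{\delta^2\ln^C(1/\delta)},\qquad n=\big\lfloor\min\{X,\ d^{1/3}X^{2/3}\}\big\rfloor .$$

Then $n\omega\le n+n^{3/2}d^{-1/2}\le2X$ and $\lambda\le C\ln(1/\delta)$, as required. ∎

### D. Proof of Proposition 1

Take $w_0=0$ and $\rho_s=1$, and let $a$ be uniform on the unit sphere. Define

$$F_a(x)=\int_0^{|x-a|}\min\{t,1/2\}\,dt .$$

This loss is convex and 1-smooth, with minimizer $a$. It satisfies $|\nabla F_a(x)|=\min\{|x-a|,1/2\}$ and $\nabla F_a(0)=-a/2$.

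For fixed $x$, monotonicity of surface area under inclusion of convex bodies gives $\Pr(|x-a|\le1/2)\le2^{1-d}$.

Fix the seed of an $N$-round procedure, and consider its run when every answer is $1/2$. Success requires $a$ to lie within $1/2$ of one of the $N$ queries of this run, or of $-2\hat p$, where $\hat p$ is its output. Thus $(N+1)2^{1-d}\ge2/3$. ∎
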